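\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\load}{\operatorname{load}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\fair}[1]{\textup{fair-cost}(#1)}
\newcommand{\costt}[1]{\textup{cost}(#1)}
\newtheorem{fact}{Fact}
\begin{document}

\title{Nearly Tight Time--Approximation Trade-off\\ for Socially Fair Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \emph{socially fair $k$-median/$k$-means problem}, the input consists of $\ell$ groups of points in a metric space, and one must open $k$ centers so that the cost of the worst-off group is as small as possible. The optimal approximation ratio in polynomial time is $\Theta(\log\ell/\log\log\ell)$. Goyal and Jaiswal showed that a constant ratio is possible in FPT (fixed parameter tractable) time $k^{O(k)}\cdot n^{O(1)}$. We ask how much time a prescribed ratio $\alpha$ requires, and find that the exponent decreases with the \emph{cube} of $\alpha$. For every $\alpha\ge1$, we give an $O(\alpha)$-approximation algorithm with running time $2^{O(k\log^5k/\alpha^3)}\cdot n^{O(1)}$, for any number of groups. Conversely, under randomized Gap-ETH, an $\alpha$-approximation needs time $2^{\Omega(k/\alpha^3)}$, both for constant $\alpha$ and for $\alpha=k^{\zeta}$ with $\zeta<1/7$. As a consequence, the problems admit an $O(k^{1/4}\log k)$-approximation in polynomial time, but no $k^{1/7-\veps}$-approximation. The algorithm rests on a new container lemma, which converts the failure of randomized rounding into a short description of a part of the optimal solution.
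\end{abstract}

\section{Introduction}\label{sec:intro}

The $k$-median and $k$-means objectives add up the costs of all the points. A solution can therefore be optimal and still serve some demographic group very poorly. To prevent this, Abbasi \emph{et al.}~\cite{ABV21} and Ghadiri \emph{et al.}~\cite{GSV21} proposed to minimize the largest average cost of a group. A similar objective had appeared earlier in robust optimization, where the groups are scenarios of future demand and may be very numerous~\cite{AGGN10}. We use the weighted formulation of~\cite{MV21,GJ23}.

\begin{definition}[Socially Fair Clustering]
Fix a constant $z\ge1$. An instance consists of a set $P$ of points and a set $F$ of feasible centers in a metric space with distance $d$, an integer $k\ge 1$, and groups $P_1,\dotsc,P_\ell\subseteq P$ with weights $w_j\colon P_j\to\mathbb{R}^+$. For $C\subseteq F$, let
\[
\costt{C,P_j}=\sum_{p\in P_j}w_j(p)\cdot d(C,p)^z
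\qquad\text{and}\qquad
\fair{C,P}=\max_{j\in[\ell]}\ \costt{C,P_j},
\]
where $d(C,p)=\min_{c\in C}d(c,p)$. The task is to minimize $\fair{C,P}$ over the sets $C\subseteq F$ of at most $k$ centers.
\end{definition}

\noindent The cases $z=1$ and $z=2$ are socially fair $k$-median and socially fair $k$-means. We write $n=|P\cup F|+\ell$.

The problem is well understood at two extremes. In polynomial time, Makarychev and Vakilian~\cite{MV21} obtain the ratio $O(\log\ell/\log\log\ell)$, which matches a lower bound of Bhattacharya \emph{et al.}~\cite{BCMN14}. Goyal and Jaiswal~\cite{GJ23} removed the dependence on $\ell$ by allowing time $(k/\veps)^{O(k)}\cdot n^{O(1)}$. Their ratio is $3^z+\veps$, and they proved that no FPT algorithm achieves $3^z-\veps$ under Gap-ETH.

These results leave open how much time a guarantee independent of $\ell$ really costs. For instance, they do not say what can be achieved in time $1.01^k$ or $2^{k^{0.9}}$. In polynomial time, combining them gives only the ratio $O(k)$. In this work, we determine the trade-off between the ratio and the dependence of the running time on $k$, up to logarithmic factors in the exponent, over a polynomial range of ratios. Our main result is the following.

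\begin{theorem}[Main Theorem]\label{thm:main}
There is a randomized algorithm that, given $\alpha\ge1$ and an instance of the socially fair clustering problem, outputs an $O(\alpha)$-approximate solution with probability at least $1-1/n$. It runs in time $2^{O(E(k,\alpha))}\cdot n^{O(1)}$, where
\[
E(k,\alpha)=\min\left\{\frac{k\log^5(2k)}{\alpha^3},\ \frac{k\log(2\alpha)}{\alpha^2}\right\}.
\]
The hidden constants depend only on $z$.
\end{theorem}

\noindent The first term is the main contribution. The second is much easier to obtain, and is the smaller one only when $\alpha$ is polylogarithmic in $k$. Each term has a consequence worth stating separately.

\begin{corollary}[Polynomial Time]\label{cor:poly}
Socially fair $k$-median and $k$-means have randomized polynomial time $O(k^{1/4}\log (2k))$-approximation algorithms, for any number of groups.
\end{corollary}

\begin{corollary}[Constant Ratio]\label{cor:const}
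For every constant $\veps>0$, socially fair $k$-median and $k$-means have constant factor approximation algorithms with running time $(1+\veps)^k\cdot n^{O(1)}$.
\end{corollary}

In Section~\ref{sec:lower}, we prove that the cube in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}[Time--Approximation Lower Bound]\label{thm:lower}
Assume randomized Gap-ETH. There is an absolute constant $c>0$ such that the following holds for all constants $h\ge1$ and $0\le\zeta<1/7$. With $\alpha=h\cdot k^{\zeta}$, no randomized algorithm computes an $\alpha$-approximation for socially fair clustering in time $2^{ck/\alpha^3}\cdot n^{O(1)}$. This holds for every $z$, even if the metric is uniform, $F=P$, and $w_j\equiv1/|P_j|$ for all $j$.
\end{theorem}

\begin{corollary}[Optimal Exponent]\label{cor:tight}
Fix $0<\zeta<1/7$. A $k^{\zeta}$-approximation for socially fair $k$-median or $k$-means can be computed in time $2^{O(k^{1-3\zeta}\log^5k)}\cdot n^{O(1)}$. Under randomized Gap-ETH, it cannot be computed in time $2^{o(k^{1-3\zeta})}\cdot n^{O(1)}$.
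\end{corollary}

\noindent In particular, the best polynomial time ratio that depends on $k$ alone is polynomial in $k$, with an exponent between $1/7$ and $1/4$. We do not determine this exponent. Our bounds also do not meet for constant $\alpha$, where the factor $\log^5k$ matters.

\section{Related Work}

For $\ell=1$, we have ordinary $k$-median and $k$-means. They have constant factor approximations in polynomial time~\cite{CGTS02,BGH+26}, and a recent preprint reaches the optimal ratio $1+2/e+\veps$ for $k$-median~\cite{OAI26}. Ghadiri \emph{et al.}~\cite{GSV22} obtain a constant ratio for $\ell$ groups in time $k^{\ell}\cdot n^{O(1)}$. For the parameter $k$, Abbasi \emph{et al.}~\cite{ABB+23,ABB+24} go below the ratio $3^z$ in Euclidean and other structured metrics. Their running times are at least exponential in $k$. We are not aware of an earlier trade-off between the ratio and the dependence on $k$.

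Such trade-offs are known for several graph problems~\cite{CKPW08,BLP18,BCL+19}. For example, an $\alpha$-approximate maximum independent set in an $n$-vertex graph can be found in time about $2^{n/\alpha}$, by cutting the graph into $\alpha$ parts and solving each part exactly. This is essentially optimal~\cite{CLN13}. The second term in Theorem~\ref{thm:main} combines this partitioning idea with linear programming.

Our passage from clustering to the problem of choosing which centers to close uses the filtering of Charikar \emph{et al.}~\cite{CGTS02}, in the form developed for fair clustering in~\cite{MV21} and by Chlamt\'a\v{c} \emph{et al.}~\cite{CMV22}. The latter work also uses the round-or-cut method, with different cuts. The step from the square to the cube follows the philosophy of the \emph{container method}~\cite{KW82,BMS15,ST15}: a few elements of a set determine a small superset of it. Zamir~\cite{Zam23} used containers to speed up exact exponential algorithms. The standard container theorems assume bounds on the codegrees of a hypergraph. We have no such bounds, so we prove a container lemma directly from the failure of rounding.

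Our lower bound uses uniform metrics, as do the hardness results of Bansal \emph{et al.}~\cite{BKK+13} and~\cite{BCMN14}. Random blocks of clauses come from birthday repetition~\cite{AIM14} and its parameterized versions~\cite{DM18,Man20}. We analyze a random sample of blocks with the Kleitman--Winston procedure~\cite{KW82}, an approach used by Blais and Seth~\cite{BS23} in property testing.

\section{Notations and Facts}

We write $OPT$ for the optimal fair cost and $[t]$ for $\{1,\dotsc,t\}$. The base of $\log$ is two. For a vector $u$ and a set $S$ of coordinates, let
\[
u(S)=\sum_{v\in S}u_v\qquad\text{and}\qquad u^S=\prod_{v\in S}u_v .
\]
We assume that the weights and the numbers $d(\cdot,\cdot)^z$ are rational, and we suppress polynomial factors in their bit length.

Throughout, $L=\lceil\log(2k+1)\rceil\ge2$. We use two properties of $L$. A set of at most $2k$ elements has at most $2^{\beta L}$ subsets of size at most $\beta$, and $\sum_{i=1}^{2k}1/i\le L$. We also need the following standard tail bounds.

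\begin{fact}[Chernoff Bounds]\label{fact:chernoff}
Let $Z$ be a sum of independent random variables with values in $[0,\tau]$, and let $\mu=\mathbb{E}[Z]$. Then:
\begin{enumerate}
\item[\textup{(a)}] $\Pr[Z\le\mu/2]\le e^{-\mu/(8\tau)}$;
\item[\textup{(b)}] $\Pr[Z\ge u]\le(e\mu/u)^{u/\tau}$ for $u>\mu$;
\item[\textup{(c)}] $\Pr[Z\ge2\mu'+\tau u]\le2^{-u}\cdot e^{-\mu'/(3\tau)}$ for $\mu'\ge\mu$ and $u\ge0$.
\end{enumerate}
\end{fact}

\section{FPT Approximation}\label{sec:algorithm}

The algorithm starts from a solution with $k+t$ centers and decides which $t$ of them to close. It has two parts:
\begin{enumerate}
\item An algorithm for an abstract \emph{selection problem}. It either finds many centers that are cheap to close, or refutes the current fractional solution (Section~\ref{sec:selection}).
\item A polynomial time reduction from socially fair clustering to the selection problem (Section~\ref{sec:conversion}).
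\end{enumerate}

The three factors of $\alpha$ have different origins. First, LP filtering at a loss of $O(\alpha)$ ensures that $t\le2k/\alpha$. Second, the centers to be closed can be assembled from $O(\alpha)$ pieces, and each piece can be found and verified separately. Third, if randomized rounding fails, then an optimal solution can be located approximately with only about $1/\alpha$ guesses per closed center.

\subsection{The Selection Problem}\label{sec:selection}

\begin{definition}[Selection Problem]\label{def:selection}
Let $\alpha\ge16$ be an integer. An instance consists of a set $V$ of at most $2k$ items, non-negative vectors $a_1,\dotsc,a_\ell$ indexed by $V$, an integer $t\ge1$, and a vector $x\in[0,1/\alpha]^V$ such that
\[
x(V)=t\qquad\text{and}\qquad\sum_{v\in V}a_j(v)\,x_v\le1\quad\text{for all }j\in[\ell].
\]
Let $\load(S)=\max_ja_j(S)$, and call $S$ \emph{light} if $\load(S)\le1$. The task is to output one of the following:
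\begin{itemize}
\item a \emph{selection}, which is a set $S\subseteq V$ with $|S|\ge2t$ and $\load(S)\le432\alpha$;
\item a \emph{cut}, which is a set $W\subseteq V$ with $x(W)\ge t/4$ such that $|I\cap W|\le t/8$ for every light set $I$.
\end{itemize}
\end{definition}

\noindent Note that $t\le2k/\alpha$, and that the load is monotone and subadditive. The goal of this subsection is the following theorem.

\begin{theorem}[Selection]\label{thm:selection}
There is an algorithm with running time $2^{O(E(k,\alpha))}\cdot n^{O(1)}$ that outputs a selection or a cut with probability at least $1/4$, and otherwise reports failure.
\end{theorem}

A greedy procedure already gives the second term of $E(k,\alpha)$.

\begin{lemma}\label{lem:greedy}
The selection problem can be solved deterministically in time
\[
\min\big\{(2k)^{\lceil t/(8\alpha)\rceil},\ 2^{O(k\log\alpha/\alpha^2)}\big\}\cdot n^{O(1)}.
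\]
\end{lemma}

\begin{proof}
Let $u=\lceil t/(8\alpha)\rceil$. Split $V$ into $\alpha$ parts, each of size at most $\lceil2k/\alpha\rceil\le4k/\alpha$. Start with $H=\emptyset$. While $|H|<2t$ and some part contains a light set of size $u$ disjoint from $H$, add this set to $H$.

At most $16\alpha$ sets are added. So if $|H|$ reaches $2t$, then $H$ is a selection. Otherwise, every light set has at most $u-1<t/(8\alpha)$ items outside $H$ in each part. Since $x(V\setminus H)\ge t-2t/\alpha\ge t/4$, the set $V\setminus H$ is a cut.

A part has at most $(2k)^u$ subsets of size $u$. Since $u-1\le k/(4\alpha^2)$, this number is also at most $2k\cdot(16e\alpha)^{k/(4\alpha^2)}$. \qed
\end{proof}

We turn to the first term. If $\alpha<4L^3$, then $k\log\alpha/\alpha^2=O(kL^5/\alpha^3)$ and Lemma~\ref{lem:greedy} suffices. So let $\alpha\ge4L^3\ge32$, and set
\begin{equation}\label{eq:parameters}
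s=\left\lceil\frac{kL^4}{\alpha^3}+\frac{\log\ell}{L}\right\rceil,\qquad
A=\frac{\alpha}{L},\qquad
\gamma=\left\lfloor\frac{2s}{A}\right\rfloor,\qquad
\kappa=\frac{\alpha}{4L^3}\ge1 .
\end{equation}
We can afford time $2^{O(sL)}\cdot n^{O(1)}$, because $2^{sL}\le2^{kL^5/\alpha^3}\cdot\ell\cdot2^L$. If $t\le\alpha s$, then Lemma~\ref{lem:greedy} runs within this time. Hence we assume from now on that
\begin{equation}\label{eq:range}
\alpha s<t\le2k/\alpha .
\end{equation}

Let $V_1$ be the set of items $v$ for which $\{v\}$ is light. Every light set is contained in $V_1$. For $X\subseteq V_1$, let $\rk(X)$ be the largest size of a light subset of $X$. The rank is monotone and subadditive. An \emph{obstruction} is a set $X\subseteq V_1$ with $|X|=s$ and $\rk(X)\le\gamma$. All obstructions can be listed within our time bound. Put $\pi=16x\in[0,1]^V$, and for $Y\subseteq V_1$ define
\[
\Omega(Y)=\sum_{X\subseteq Y,\ X\text{ an obstruction}}\pi^X .
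\]
This is the expected number of obstructions in a random set that contains each $v\in Y$ independently with probability $\pi_v$. We first show that randomized rounding succeeds when this number is small.

\begin{lemma}[Rounding]\label{lem:rounding}
Given $Y\subseteq V_1$ with $x(Y)\ge t/2$ and $\Omega(Y)<1/4$, we can find a selection with probability at least $1/4$, in time $2^{O(sL)}\cdot n^{O(1)}$.
\end{lemma}

\begin{proof}
Let $S$ contain each $v\in Y$ independently with probability $\pi_v$, and let $\tau=A/s$. Each of the following events fails with probability at most $1/4$.
\begin{enumerate}
\item $|S|\ge4t$. This follows from Fact~\ref{fact:chernoff}(a), since $\mathbb{E}|S|\ge8t$ and $t>32$.
\item $S$ contains no obstruction. This follows from $\Omega(Y)<1/4$.
\item For every $j$, the items $v\in S$ with $a_j(v)\le\tau$ contribute at most $32+\tau\log(4\ell)$ to $a_j(S)$. This follows from Fact~\ref{fact:chernoff}(c) with $\mu'=16$ and a union bound over $j$.
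\end{enumerate}
Suppose that all three events hold. While $S$ has a non-empty subset $D$ with $|D|\le s$ and $\rk(D)\le|D|/A$, delete $D$ from $S$.

Fewer than $s$ items are deleted in total. Otherwise, consider the first moment at which at least $s$ items have been deleted. They number less than $2s$, so by subadditivity their rank is at most $\lfloor2s/A\rfloor=\gamma$. Any $s$ of them then form an obstruction, contrary to the second event. As $s\le t$, the final set $S$ has at least $3t$ items.

Fix $j$ and order the final set so that $a_j(v_1)\ge a_j(v_2)\ge\dotsb$. For $i\le s$, the set $\{v_1,\dotsc,v_i\}$ cannot be deleted, so it has a light subset with more than $i/A$ items. Each of these items has weight at least $a_j(v_i)$, and hence $a_j(v_i)<A/i$. Thus the first $s$ items contribute at most $AL=\alpha$ to $a_j(S)$, and every later item has weight below $\tau$. By the third event and $\log\ell\le sL$,
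\[
a_j(S)\le\alpha+32+\frac{\alpha}{sL}\cdot(sL+2)\le4\alpha .
\]
So $S$ is a selection. \qed
\end{proof}

The next lemma is the key step. When obstructions are plentiful, it finds a region of $x$-mass $\Omega(s)$ in which $\gamma$ guesses confine any light set to a $1/\kappa$ fraction of the items.

\begin{lemma}[Containers]\label{lem:container}
Given $Y\subseteq V_1$ with $\Omega(Y)\ge1/4$, we can find in time $2^{O(sL)}\cdot n^{O(1)}$ a set $U\subseteq Y$, called a \emph{region}, and at most $2^{\gamma L}$ subsets of $U$, called its \emph{containers}, such that:
\begin{enumerate}
\item[\textup{(i)}] $\pi(U)\ge s/90$;
\item[\textup{(ii)}] every container has at most $|U|/\kappa$ items;
\item[\textup{(iii)}] for every light set $I$, some container includes $I\cap U$.
\end{enumerate}
\end{lemma}

\begin{proof}
An obstruction exists, and its rank is at least one. So $\gamma\ge1$, which gives $s\ge A/2\ge8$. Let $\beta=s/(2L)$. By~\eqref{eq:parameters}, we have $\gamma\le\kappa L\gamma\le\beta$.

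\medskip\noindent\emph{Step 1: Pruning.}
Let $\mathcal{H}$ initially be the family of obstructions contained in $Y$. A \emph{face} is a subset of a member of the current family $\mathcal{H}$. For a face $T$, let
\[
\omega(T)=\sum_{X\in\mathcal{H},\ X\supseteq T}\pi^{X\setminus T}.
\]
While some face $T$ with $|T|\le\beta$ has $\omega(T)<4^{-s}$, delete all members of $\mathcal{H}$ that contain $T$. One such step lowers $\sum_{X\in\mathcal{H}}\pi^X$ by $\pi^T\omega(T)<4^{-s}$. No set $T$ is used twice, so there are at most $2^{\beta L}=2^{s/2}$ steps. The total decrease is less than $1/4$, and therefore $\mathcal{H}$ remains non-empty. From now on, faces refer to the final family.

The \emph{link} of a face $T$ is $N(T)=\{v\notin T: T\cup\{v\}\text{ is a face}\}$. Links shrink as $T$ grows, and $N(T)\neq\emptyset$ whenever $|T|<s$. Consider a face $T$ with $|T|\le\beta$, and put $m=s-|T|\ge s/2$. Every set $X\setminus T$ in the sum $\omega(T)$ is a subset of $N(T)$ of size $m$. Hence
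\[
4^{-s}\le\omega(T)\le\frac{\pi(N(T))^m}{m!}\le\left(\frac{e\cdot\pi(N(T))}{m}\right)^m ,
\]
and we obtain
\begin{equation}\label{eq:link}
\pi(N(T))\ge\frac{m}{e}\cdot4^{-s/m}\ge\frac{s}{32e}\ge\frac{s}{90}.
\end{equation}

\noindent\emph{Step 2: Finding a stable link.}
Start with $T=\emptyset$. While there is a set $G$ with $|G|\le\gamma$ such that $T\cup G$ is a face and
\[
|N(T\cup G)|<(1-1/\kappa)\cdot|N(T)|,
\]
replace $T$ by $T\cup G$. Suppose that $\lfloor\kappa L\rfloor+1$ replacements take place. At that point $|T|\le\kappa L\gamma+\gamma\le2\beta<s$, so $N(T)\ne\emptyset$. On the other hand, $|N(T)|<2k\cdot e^{-L}<1$, which is a contradiction. So the loop ends after at most $\kappa L$ replacements, with $|T|\le\beta$.

\medskip\noindent\emph{Step 3: The containers.}
Let $U=N(T)$. Property (i) is~\eqref{eq:link}. For every $G$ with $|G|\le\gamma$ such that $T\cup G$ is a face, declare $U\setminus N(T\cup G)$ to be a container. There are at most $2^{\gamma L}$ of them, and (ii) is the stopping condition of Step 2.

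For (iii), let $I$ be light. Choose an inclusion-maximal $G\subseteq I$ such that $T\cup G$ is a face. Then $G$ is a light subset of an obstruction, so $|G|\le\gamma$. By maximality, $I$ is disjoint from $N(T\cup G)$. Thus $I\cap U\subseteq U\setminus N(T\cup G)$.

All three steps only enumerate sets of size at most $s$, which gives the running time. \qed
\end{proof}

We now remove regions until rounding becomes safe. If too little mass remains, we search the regions instead. Guessing containers for all regions at once would be too slow, so we treat them in batches.

\begin{proof}[of Theorem~\ref{thm:selection}]
Start with $Y=V_1$. While $\Omega(Y)\ge1/4$, apply Lemma~\ref{lem:container} and remove the resulting region from $Y$. This gives disjoint regions $U_1,\dotsc,U_r$ with union $U=V_1\setminus Y$. Since $\pi(V)=16t$, property (i) gives $r\le1440\,t/s$. If $x(Y)\ge t/2$, then Lemma~\ref{lem:rounding} completes the proof. So assume that $x(Y)<t/2$.

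\medskip\noindent\emph{A short list of pieces.}
Divide the regions into $b=\lceil\alpha/L\rceil$ batches of at most $r/b+1$ regions each. For every batch, try every way of choosing one container for each of its regions. Split the union of the chosen containers into as few \emph{pieces} of size at most $t$ as possible. Let $\mathcal{Z}$ be the family of all pieces obtained in this way. By~\eqref{eq:parameters} and~\eqref{eq:range},
\[
\frac{\gamma r}{b}\le\frac{2sL}{\alpha}\cdot\frac{2880\,k}{\alpha s}\cdot\frac{L}{\alpha}=\frac{5760\,kL^2}{\alpha^3}=O(s).
\]
So a batch has at most $2^{\gamma L(r/b+1)}=2^{O(sL)}$ choices, and $|\mathcal{Z}|=2^{O(sL)}$.

Let $I$ be a light set, and choose in each region $U_i$ a container that includes $I\cap U_i$. These containers have at most $2k/\kappa$ items in total. Using $t>\alpha s\ge kL^4/\alpha^2$, we see that $I\cap U$ is covered by at most
\begin{equation}\label{eq:pieces}
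b+\frac{2k}{\kappa t}\le b+\frac{8\alpha}{L}\le9b
\end{equation}
members of $\mathcal{Z}$.

\medskip\noindent\emph{Collecting items from the pieces.}
Let $\mu=t/(72b)$ and start with $H=\emptyset$. While $|H|<2t$, solve the following linear program for every $Z\in\mathcal{Z}$:
\[
\text{maximize}\ \ u(Z\setminus H)\quad\text{subject to}\quad u\in[0,1]^{Z\setminus H},\quad\sum_{v\in Z\setminus H}a_j(v)\,u_v\le1\ \text{ for all }j.
\]
Suppose that one of them has a solution $u$ of value at least $\mu$. Sort its coordinates as $u_1\ge u_2\ge\dotsb$. There are at most $t$ coordinates and $\sum_{i\le t}1/i\le L$, so some $i\le t$ satisfies $u_i\ge\mu/(iL)$. The first $i$ items have load at most $1/u_i\le iL/\mu$. Add them to $H$ and repeat.

If $|H|$ reaches $2t$, then $|H|<3t$. Hence $\load(H)\le3tL/\mu=216\,bL\le432\alpha$, and $H$ is a selection.

Otherwise, at some point $|H|<2t$ and all the programs have value below $\mu$. Let $W=V\setminus(Y\cup H)$. Then $x(W)\ge t/2-2t/\alpha\ge t/4$. For a light set $I$, the indicator vector of $I\cap(Z\setminus H)$ is feasible for the program of $Z$, so $|I\cap(Z\setminus H)|<\mu$. Since $I\subseteq V_1$, the bound~\eqref{eq:pieces} gives
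\[
|I\cap W|=|I\cap(U\setminus H)|\le9b\mu=t/8 .
\]
Thus $W$ is a cut. The whole procedure takes time $2^{O(sL)}\cdot n^{O(1)}=2^{O(kL^5/\alpha^3)}\cdot n^{O(1)}$. Together with Lemma~\ref{lem:greedy}, this proves the theorem. \qed
\end{proof}

\subsection{Conversion: Selection to Fair Clustering}\label{sec:conversion}

\begin{lemma}[Conversion]\label{lem:conversion}
Let $\alpha\ge16$ be an integer. An $O(\alpha)$-approximate solution to socially fair clustering can be computed in polynomial time with $n^{O(1)}$ calls to an algorithm for the selection problem with the same $k$, $\ell$, and $\alpha$.
\end{lemma}

The proof uses established filtering techniques, and we give it in Appendix~\ref{app:conversion}. In outline, filtering a fractional solution leaves $k+t$ well separated points, which serve as the items. The number $x_v$ measures how far the fractional solution is from opening a center near $v$. The number $a_j(v)$ is the normalized cost to group $P_j$ of having no center near $v$. The items left without a nearby center by an optimal solution form a light set. Therefore, a cut yields a valid inequality that the fractional solution violates, and a selection tells us which centers to close.

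\begin{proof}[of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:conversion} with $\max\{16,\lceil\alpha\rceil\}$ in place of $\alpha$. Answer each call by running the algorithm of Theorem~\ref{thm:selection} up to $O(\log n)$ times. By a union bound, all calls are answered with probability at least $1-1/n$. \qed
\end{proof}

Corollary~\ref{cor:const} follows by taking $\alpha$ to be a large enough constant.

\begin{proof}[of Corollary~\ref{cor:poly}]
Let $\alpha=\lceil100\,k^{1/4}\log(2k)\rceil$. If $\log(4\ell)>\frac{\alpha}{4}\log(2k)$, then
\[
\frac{k\log^5(2k)}{\alpha^3}\le\alpha\log(2k)<4\log(4\ell),
\]
and the algorithm of Theorem~\ref{thm:main} runs in polynomial time.

Otherwise, we use Lemma~\ref{lem:conversion} and solve the selection problem by plain randomized rounding, as in~\cite{MV21}. Define $V_1$ as before. If $x(V_1)<t/2$, then $V\setminus V_1$ is a cut. If $x(V_1)\ge t/2$, let $S$ contain each $v\in V_1$ independently with probability $16x_v$. By Fact~\ref{fact:chernoff}(a), we have $\Pr[|S|<2t]\le1/e$. By Fact~\ref{fact:chernoff}(b), for every $j$,
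\[
\Pr[a_j(S)\ge\alpha]\le(16e/\alpha)^{\alpha}\le(2k)^{-\alpha/4}\le\frac{1}{4\ell}.
\]
So $S$ is a selection with probability more than $1/4$, and we repeat the sampling $O(\log n)$ times. \qed
\end{proof}

\section{FPT Lower Bounds}\label{sec:lower}

We use Gap-ETH~\cite{Din16,MR17} in the following form. The bound on the number of occurrences is without loss of generality (see~\cite{Man20}).

\begin{definition}[Randomized Gap-ETH]
The hypothesis states that there are constants $c_0,\delta>0$ and $\Delta$ with the following property. Consider 3-CNF formulas with $N$ clauses in which each variable occurs in at most $\Delta$ clauses. Call such a formula \emph{far from satisfiable} if every assignment violates at least $\delta N$ clauses. No randomized algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable formulas from those that are far from satisfiable, with success probability $2/3$.
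\end{definition}

Theorem~\ref{thm:lower} follows from a reduction in which $k$ exceeds $N$ by a factor of only $O(\alpha^3)$. Throughout this section, $N$ is sufficiently large in terms of $\delta$ and $\Delta$.

\begin{lemma}[Reduction]\label{lem:reduction}
There is a constant $C_1\ge1$, depending only on $\delta$, such that the following holds. Given a formula as above and an integer $1\le\alpha\le N^{1/4}$, a randomized algorithm running in time $2^{O(\alpha^2\sqrt N\log^6N)}$ constructs, with probability $1-o(1)$, an instance with a uniform metric, $F=P$, weights $w_j\equiv1/|P_j|$, and $N\le k\le C_1\alpha^3N$, such that:
\begin{itemize}
\item if the formula is satisfiable, then $OPT\le1/(2\alpha)$;
\item if the formula is far from satisfiable, then $OPT=1$.
\end{itemize}
\end{lemma}

\subsection{The Construction}

The parameters of this section are independent of those in Section~\ref{sec:algorithm}. Let
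\begin{gather*}
A=4\alpha,\qquad K_0=\lceil32\sqrt N/\delta\rceil,\qquad\theta=\lceil\log^5N\rceil,\qquad r=56A\theta,\\
K=28AK_0,\qquad M=\lceil24A\sqrt N\rceil,\qquad q=6A .
\end{gather*}
Each of $K$, $M$, and $q$ will contribute one factor of $\alpha$ to $k$.

\medskip\noindent\textbf{Blocks and labels.}
There are $K$ \emph{blocks}. Each block contains each clause independently with probability $1/\sqrt N$. We abort if some block has more than $2\sqrt N$ clauses. A \emph{label} of a block is an assignment to the variables of its clauses that satisfies these clauses. So a block has at most $2^{6\sqrt N}$ labels. Labels of different blocks are regarded as distinct, and they \emph{conflict} if they disagree on a common variable. A family of labels is \emph{consistent} if it has at most one label from each block and no two of its labels conflict.

\medskip\noindent\textbf{Points.}
Each block owns $M$ \emph{cells}, and each cell consists of $q$ points. Let $P=F$ be the set of all $KMq$ points, with distance one between any two of them. Let $k=KMq-KM$, so that $N\le k=O(\alpha^3N/\delta)$. For every label $\sigma$, form a set $Q(\sigma)$ by choosing one uniformly random point from each cell of its block. All these choices are independent. We say that $\sigma$ \emph{covers} the $M$ points of $Q(\sigma)$.

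\medskip\noindent\textbf{Groups.}
A non-empty set $W\subseteq P$ is a group, with weights $1/|W|$, if it satisfies both of the following conditions:
\begin{enumerate}
\item $|W|\le rM$, and the points of $W$ belong to at most $r$ blocks;
\item every consistent family of labels covers at most $|W|/(2\alpha)$ points of $W$.
\end{enumerate}
There are $2^{O(rM\log N)}$ candidates for $W$. The second condition involves only the blocks that meet $W$, so it can be checked in time $2^{O(r\sqrt N)}$. Since $rM=O(\alpha^2\sqrt N\log^5N)$, the construction has the claimed running time. If there are no groups, every solution is taken to have cost zero.

\medskip
Call a point \emph{closed} if it is not a center. For every $z$, the cost of a group is the fraction of its points that are closed. A satisfying assignment induces a consistent family of $K$ labels, which covers exactly $KM$ points. Closing these points leaves $k$ centers, and every group then has cost at most $1/(2\alpha)$. This proves the first claim of Lemma~\ref{lem:reduction}.

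For the second claim, we need three properties of the random choices. They follow from Chernoff bounds, and the calculations are in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
With probability $1-o(1)$, the construction does not abort and the following hold.
\begin{enumerate}
\item[\textup{(R1)}] For any two distinct blocks $b$ and $b'$, at most $\log N$ clauses of $b$ share a variable with a clause of $b'$.
\item[\textup{(R2)}] For any $m\ge K_0$ blocks and any set of at least $\delta N$ clauses, there are at least $\delta m\sqrt N/2$ pairs of one of these blocks and one of these clauses such that the block contains the clause.
\item[\textup{(R3)}] For any set $X$ of at least $M/2$ points of one block, fewer than $N$ labels cover at least $|X|/A$ points of $X$.
\end{enumerate}
\end{lemma}

\subsection{Soundness}

Assume (R1)--(R3), and let the formula be far from satisfiable. We must show that every set of $KM$ closed points includes an entire group. We first show that conflicts are frequent.

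\begin{lemma}\label{lem:conflict}
Let $\eta=\delta^2/(8\log N)$. If one label is chosen from each of $m\ge K_0$ blocks, then at least $\eta m^2$ ordered pairs of the chosen labels conflict.
\end{lemma}

\begin{proof}
Give each variable its majority value among the chosen labels that assign it, breaking ties arbitrarily. Let $Z$ be the set of clauses violated by this assignment, so $|Z|\ge\delta N$. For $c\in Z$, let $m_c$ be the number of the $m$ blocks that contain $c$.

Suppose that one of these blocks, $b$, contains $c\in Z$. Its label satisfies $c$, so it differs from the majority on some variable of $c$. At least $m_c$ chosen labels assign this variable, and at least half of them follow the majority. Hence there are at least $m_c/2$ blocks $b'$ whose label disagrees with that of $b$ on a variable of $c$. By the Cauchy--Schwarz inequality and (R2), the number of such triples $(b,b',c)$ is at least
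\[
\sum_{c\in Z}\frac{m_c^2}{2}\ge\frac{1}{2N}\Big(\sum_{c\in Z}m_c\Big)^2\ge\frac{\delta^2m^2}{8}.
\]
By (R1), each pair $(b,b')$ occurs in at most $\log N$ triples. \qed
\end{proof}

In particular, a consistent family has fewer than $K_0$ labels. We need this to remain true, in proportion, inside a small random sample of blocks. The next lemma makes a union bound possible.

\begin{lemma}\label{lem:fingerprint}
Let $\mathcal{L}$ be a set of labels with at most $N$ labels from each block. There are a number $g=O(\log^3N)$ and a map $\Psi$ from subsets of $\mathcal{L}$ to sets of fewer than $K_0$ blocks with the following property. Every consistent family $\mathcal{F}\subseteq\mathcal{L}$ has a subfamily $\mathcal{G}$ with $|\mathcal{G}|\le g$ such that all labels of $\mathcal{F}\setminus\mathcal{G}$ belong to blocks in $\Psi(\mathcal{G})$.
\end{lemma}

\begin{proof}
Given any $\mathcal{F}\subseteq\mathcal{L}$, run the following procedure. Start with $\mathcal{C}=\mathcal{L}$ and $\mathcal{G}=\emptyset$, and write $\mathcal{C}_b$ for the labels of block $b$ in $\mathcal{C}$. While the number $m$ of non-empty sets $\mathcal{C}_b$ is at least $K_0$, pick the label $\sigma\in\mathcal{C}$ that maximizes
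\[
D(\sigma)=\sum_{b:\ \mathcal{C}_b\neq\emptyset}\frac{|\{\sigma'\in\mathcal{C}_b:\sigma'\text{ conflicts with }\sigma\}|}{|\mathcal{C}_b|},
\]
breaking ties by a fixed order. Remove $\sigma$ from $\mathcal{C}$. If $\sigma\in\mathcal{F}$, then also add $\sigma$ to $\mathcal{G}$ and remove from $\mathcal{C}$ all labels that conflict with it. Let $\Psi(\mathcal{F})$ be the final set of blocks with $\mathcal{C}_b\ne\emptyset$.

The run on input $\mathcal{G}$ is identical to the run on input $\mathcal{F}$, so $\Psi(\mathcal{G})=\Psi(\mathcal{F})$. If $\mathcal{F}$ is consistent, then $\mathcal{F}\setminus\mathcal{G}\subseteq\mathcal{C}$ holds throughout. It remains to bound $|\mathcal{G}|$.

Apply Lemma~\ref{lem:conflict} to independent uniform choices from the non-empty sets $\mathcal{C}_b$. Taking expectations shows that the picked label has $D(\sigma)\ge\eta m$. Consider the potential
\[
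\Phi=\sum_{b:\ \mathcal{C}_b\ne\emptyset}(1+\ln|\mathcal{C}_b|)\le m(1+\ln N).
\]
Removing a fraction $f\in[0,1]$ of $\mathcal{C}_b$ lowers $\Phi$ by at least $f$. So $\Phi$ never increases, and each addition to $\mathcal{G}$ lowers it by at least $\eta m\ge\eta\Phi/(1+\ln N)$. Initially $\Phi\le K(1+\ln N)$, and $\Phi\ge1$ before every addition. Therefore $|\mathcal{G}|=O(\eta^{-1}\log^2N)=O(\log^3N)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:reduction}]
Only the second claim remains. Consider any solution and fix $KM$ of its closed points. Let $S_b$ be the set of these points that belong to block $b$. Replace $S_b$ by the empty set whenever $|S_b|<M/2$. Afterwards,
\[
KM/2\le\sum_b|S_b|\le KM .
\]
Call a label of block $b$ \emph{heavy} if $S_b\ne\emptyset$ and the label covers at least $|S_b|/A$ points of $S_b$. By (R3), Lemma~\ref{lem:fingerprint} applies to the set $\mathcal{L}$ of heavy labels.

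Let $R$ contain each block independently with probability $\theta/K_0$, and let $W=\bigcup_{b\in R}S_b$. Then $\mathbb{E}|R|=28A\theta$ and $14A\theta M\le\mathbb{E}|W|\le28A\theta M$. A single block contributes at most $Mq=6AM$ to $|W|$. So, by Fact~\ref{fact:chernoff}(a) and (c), with probability $1-o(1)$ we have
\begin{equation}\label{eq:sample}
|R|\le r\qquad\text{and}\qquad7A\theta M\le|W|\le rM .
\end{equation}
For a fixed $\mathcal{G}$, we have $\mathbb{E}|R\cap\Psi(\mathcal{G})|\le\theta$. By Fact~\ref{fact:chernoff}(b), the probability that $|R\cap\Psi(\mathcal{G})|\ge6\theta$ is at most $2^{-6\theta}$. There are at most $(KN+1)^g=2^{O(\log^4N)}$ sets $\mathcal{G}\subseteq\mathcal{L}$ of size at most $g$. Hence, with probability $1-o(1)$, every consistent family of heavy labels from blocks in $R$ has at most $g+6\theta\le7\theta$ members.

Fix a set $R$ that has this property and satisfies~\eqref{eq:sample}. Consider any consistent family. Its heavy labels cover at most $7\theta M\le|W|/A$ points of $W$. Its other labels cover at most $\sum_{b\in R}|S_b|/A=|W|/A$ points of $W$. The total is at most $2|W|/A=|W|/(2\alpha)$, so $W$ is a group. All its points are closed, and its cost is one. \qed
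\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $c=c_0/(16C_1)$, and suppose that the algorithm exists. Given a formula, apply Lemma~\ref{lem:reduction} with the parameter
\[
\alpha_0=\Big\lceil\big(h\,(C_1N)^{\zeta}\big)^{1/(1-3\zeta)}\Big\rceil .
\]
Since $\zeta<1/7$, we have $\zeta/(1-3\zeta)<1/4$. So the lemma applies for large $N$, and the size of the instance and the time to build it are both $2^{N^{1-\Omega(1)}}$. From $k\le C_1\alpha_0^3N$, we get
\[
\alpha=hk^{\zeta}\le h(C_1N)^{\zeta}\alpha_0^{3\zeta}\le\alpha_0
\qquad\text{and}\qquad
\frac{k}{\alpha^3}=\frac{k^{1-3\zeta}}{h^3}\le\frac{(C_1N)^{1-3\zeta}\,\alpha_0^{3(1-3\zeta)}}{h^3}\le8C_1N .
\]
Run the algorithm a constant number of times, and accept if it finds a solution of cost less than one. For a satisfiable formula, an $\alpha$-approximate solution has cost at most $1/2$. For a formula that is far from satisfiable, with probability $1-o(1)$ every solution has cost one. The running time is $2^{8cC_1N+o(N)}=O(2^{c_0N})$, which contradicts randomized Gap-ETH. \qed
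\end{proof}

Corollary~\ref{cor:tight} follows from Theorem~\ref{thm:lower}, and from Theorem~\ref{thm:main} with $\alpha$ a small constant multiple of $k^{\zeta}$. Instances with bounded $k$ are solved by enumeration.

\begin{remark}
By the sparsification lemma~\cite{IPZ01} and the quasi-linear PCP theorem~\cite{Din07}, randomized ETH implies the above hypothesis with $2^{c_0N}$ replaced by $2^{N/\log^{O(1)}N}$. So, under randomized ETH alone, the same proof gives Theorem~\ref{thm:lower} with the exponent $k/(\alpha^3\log^{O(1)}k)$. In particular, randomized ETH already rules out a polynomial time $k^{1/7-\veps}$-approximation.
\end{remark}

\section{Conclusion}

For $\alpha=k^{\zeta}$ with $0<\zeta<1/7$, the time needed to approximate socially fair clustering within a factor $\alpha$ is exponential in $k/\alpha^3$, up to logarithmic factors in the exponent. Two questions remain. The first is to find the optimal polynomial time ratio as a function of $k$, which lies between $k^{1/7-\veps}$ and $O(k^{1/4}\log k)$. The second is whether the factor $\log^5k$ in Theorem~\ref{thm:main} can be replaced by a power of $\log\alpha$. This would extend the cubic trade-off to constant ratios.

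\appendix

\section{Filtering and Cutting Planes (Proof of Lemma~\ref{lem:conversion})}\label{app:conversion}

We have $OPT=0$ exactly when the points of the groups occupy at most $k$ locations, each holding a feasible center. This can be checked directly, so assume that $OPT>0$. Then $OPT$ is within a factor $n$ of one of the positive numbers $w_j(p)\,d(f,p)^z$. Hence we can list $n^{O(1)}$ positive values $B$, one of which satisfies $OPT\le B\le2\cdot OPT$. We run the procedure below for each of them and return the best solution found.

We maintain a polytope, which is initially the standard relaxation:
\begin{framed}
\vspace{-5mm}
\begin{align*}
&\sum_{f\in F}y_f\le k,\\
&\sum_{f\in F}\xi_{f,p}=1&&\text{for }p\in P,\\
&0\le\xi_{f,p}\le y_f\le1&&\text{for }f\in F,\ p\in P,\\
&\sum_{p\in P_j}w_j(p)\,R_p\le B&&\text{for }j\in[\ell],\text{ where }R_p=\sum_{f\in F}\xi_{f,p}\,d(f,p)^z .
\end{align*}
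\vspace{-5mm}
\end{framed}
\noindent In each round, we stop if the polytope is empty. Otherwise, we compute a point $(y,\xi)$ of it that minimizes $\|y\|_2^2$. This convex quadratic program can be solved exactly in polynomial time~\cite{KTK80}.

\medskip\noindent\textbf{Filtering.}
Let $\rho_p=(\alpha R_p)^{1/z}$. By Markov's inequality, the feasible centers within distance $\rho_p$ of $p$ have $y$-mass at least $1-1/\alpha$. Let $\phi(p)$ be one of these centers. Also note that
\begin{equation}\label{eq:radii}
\sum_{p\in P_j}w_j(p)\,\rho_p^z\le\alpha B\qquad\text{for every }j.
\end{equation}
Scan the points in non-decreasing order of $\rho_p$. If an earlier \emph{representative} is within distance $4\rho_p$ of $p$, assign $p$ to it. Otherwise, make $p$ a representative and assign it to itself. Let $V_0$ be the set of representatives. Distinct $u,v\in V_0$ satisfy $d(u,v)>4\max\{\rho_u,\rho_v\}$. So the balls of radius $\rho_v$ around the representatives are disjoint, and $|V_0|\le k/(1-1/\alpha)\le2k$.

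If $|V_0|\le k$, return $\{\phi(v):v\in V_0\}$. Every point $p$ is within distance $5\rho_p$ of this set, so its fair cost is at most $5^z\alpha B$. From now on, let $t=|V_0|-k\ge1$.

\medskip\noindent\textbf{The selection instance.}
For $v\in V_0$, let $\nu(v)$ be the nearest other representative, with ties broken by a fixed order on unordered pairs. Let $\lambda_v=d(v,\nu(v))>0$, and define
\[
F_v=\{f\in F:d(f,v)<\lambda_v/2\},\qquad D_v=\{p\in P:d(p,v)\le\lambda_v/4\}.
\]
The sets $F_v$ are pairwise disjoint, and so are the sets $D_v$. Since $\rho_v<\lambda_v/4$, we have $y(F_v)\ge1-1/\alpha$. Moreover,
\begin{equation}\label{eq:far}
d(f,p)\ge\lambda_v/4\qquad\text{whenever }p\in D_v\text{ and }f\in F\setminus F_v .
\end{equation}
Let $V=\{v\in V_0:y(F_v)<1\}$. The numbers $1-y(F_v)$ for $v\in V$ add up to at least $|V_0|-k=t$. Scale them down to a vector $x\in[0,1/\alpha]^V$ with $x(V)=t$, and put
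\[
a_j(v)=\frac{(\lambda_v/4)^z}{B}\sum_{p\in P_j\cap D_v}w_j(p).
\]
By~\eqref{eq:far}, every $p\in D_v$ has $R_p\ge x_v(\lambda_v/4)^z$. Hence $\sum_va_j(v)x_v\le1$ for all $j$. So we have an instance of the selection problem, and we call the algorithm for it.

\medskip\noindent\textbf{If the answer is a selection $S$.}
The edges $\{v,\nu(v)\}$ form a forest on $V_0$, because the largest edge of a cycle would be chosen by neither of its endpoints. Color the forest properly with two colors, and let $S'$ be the larger color class within $S$. Then $|S'|\ge t$, and $\nu(v)\notin S'$ for every $v\in S'$. We return $C=\{\phi(v):v\in V_0\setminus S'\}$, which has at most $k$ centers.

Let $p$ be assigned to $v$. If $v\notin S'$, then $d(C,p)\le5\rho_p$. If $v\in S'$, then $\rho_{\nu(v)}<\lambda_v/4$ gives
\[
d(C,p)\le d(p,v)+\lambda_v+\rho_{\nu(v)}\le d(p,v)+5\lambda_v/4 .
\]
This is at most $6\cdot\lambda_v/4$ if $p\in D_v$, and at most $6\,d(p,v)\le24\rho_p$ otherwise. By~\eqref{eq:radii},
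\[
\costt{C,P_j}\le24^z\alpha B+6^zB\cdot a_j(S')\le(24^z+432\cdot6^z)\,\alpha B .
\]

\medskip\noindent\textbf{If the answer is a cut $W$.}
We add the following constraint to the polytope, with the sets $F_v$ and the number $t$ held fixed, and start a new round:
\begin{equation}\label{eq:cut}
\sum_{v\in W}\big(1-y(F_v)\big)\le t/8 .
\end{equation}
Suppose that $B\ge OPT$, and let $C^\star$ be an optimal solution. By~\eqref{eq:far}, the set $I=\{v\in V:F_v\cap C^\star=\emptyset\}$ is light. At the indicator vector of $C^\star$, the left side of~\eqref{eq:cut} is at most $|I\cap W|\le t/8$. Thus the polytope never becomes empty when $B\ge OPT$.

\medskip\noindent\textbf{The number of rounds.}
At the current point $y$, the left side of~\eqref{eq:cut} is at least $x(W)\ge t/4$. So the constraint is violated by at least $1/8$. The sets $F_v$ are disjoint, and hence the minimizer $y'$ of the next round satisfies $\|y'-y\|_2^2\ge1/(64n)$. Since $y$ has minimum norm in a convex set that contains $y'$,
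\[
\|y'\|_2^2\ge\|y\|_2^2+\|y'-y\|_2^2\ge\|y\|_2^2+\frac{1}{64n}.
\]
We always have $\|y\|_2^2\le k$. So there are $O(kn)$ rounds for every value of $B$. For the value with $OPT\le B\le2\cdot OPT$, the last round returns a solution of fair cost $O(\alpha)\cdot OPT$. \qed

\section{Properties of the Construction (Proof of Lemma~\ref{lem:random})}\label{app:random}

Since $\alpha\le N^{1/4}$, we have $K\le N$ and $Mq=O(N)$. By Fact~\ref{fact:chernoff}(c), a given block has more than $2\sqrt N$ clauses with probability at most $e^{-\sqrt N/3}$. So the construction aborts with probability $o(1)$.

\medskip\noindent\textbf{(R1).}
Condition on a block $b'$ with at most $2\sqrt N$ clauses. At most $6\Delta\sqrt N$ clauses share a variable with a clause of $b'$. The expected number of them in another block $b$ is at most $6\Delta$. By Fact~\ref{fact:chernoff}(b), this number exceeds $\log N$ with probability at most $(6e\Delta/\log N)^{\log N}=N^{-\omega(1)}$. A union bound over the at most $N^2$ pairs of blocks gives (R1).

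\medskip\noindent\textbf{(R2).}
Fix $m\ge K_0$ blocks and a set of at least $\delta N$ clauses. The number of pairs is a sum of independent indicators with mean at least $\delta m\sqrt N$. By Fact~\ref{fact:chernoff}(a), it is below $\delta m\sqrt N/2$ with probability at most
\[
e^{-\delta m\sqrt N/8}\le e^{-2N}\cdot e^{-\delta m\sqrt N/16}.
\]
There are at most $2^NK^m$ choices of the clauses and the blocks. The total failure probability is therefore at most
\[
2^Ne^{-2N}\sum_{m\ge K_0}\big(Ke^{-\delta\sqrt N/16}\big)^m=o(1).
\]

\noindent\textbf{(R3).}
Condition on blocks for which the construction does not abort. Fix a set $X$ of $u\ge M/2\ge12A\sqrt N$ points of one block. For a label $\sigma$ of this block, $|Q(\sigma)\cap X|$ is a sum of independent indicators with mean $u/q=u/(6A)$. By Fact~\ref{fact:chernoff}(b), it reaches $u/A$ with probability at most $(e/6)^{u/A}\le2^{-u/A}$. These events are independent for different labels. So the probability that $N$ of them occur is at most
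\[
\big(2^{6\sqrt N}\cdot2^{-u/A}\big)^N\le2^{-Nu/(2A)}.
\]
There are at most $K(Mq)^u$ choices of $X$ with $|X|=u$. Since $N/(2A)\ge N^{3/4}/8$, the total failure probability is at most
\[
K\sum_{u\ge1}\big(Mq\cdot2^{-N/(2A)}\big)^u=o(1).
\]
This proves the lemma. \qed

\end{document}
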